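\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\algobox}[1]{\begin{center}\fbox{\begin{minipage}{0.92\textwidth}#1\end{minipage}}\end{center}}

\title{Optimal Bounds for Learning-Augmented Caching\\ with Costs and Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online caching in which pages have different costs and sizes, and every request comes with an untrusted prediction of when its page will next be requested. We determine the optimal randomized competitive ratio, up to a constant factor, at every level of the prediction error $\eta$. For a cache of size $k$ and $\ell\ge2$ classes of pages, it is
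\[
\Theta\bigl(\min\{\log k,\ \log \ell+\log(1+\eta/\OPT)\}\bigr),
\]
and a single algorithm attains it for all $\eta$. For weighted caching, this improves exponentially on the error term $\ell\eta/\OPT$ of Bansal, Coester, Kumar, Purohit and Vee (SODA '22). For pages of varying size, in both the fault model and the bit model, the optimal ratio is given by the same formula with $\ell=\log k$. In particular, the optimal consistency in these two models is $\Theta(\log\log k)$, where the best previous bound was $O(\log k)$. In the fault model, we also attain this consistency deterministically.
\end{abstract}

\section{Introduction}

The time until a cached object is next requested can often be estimated from past traffic, and such estimates are a natural guide to what should be evicted. Caches for content delivery networks have been built on this idea~\cite{SBLL20}. Two difficulties arise in giving them guarantees. First, the estimates can be wrong. Second, objects differ in size and in the cost of retrieving them. When all objects are alike, it is optimal to evict the one needed furthest in the future~\cite{Bel66}. When they are not, even correct estimates do not say what to evict.

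The theory of learning-augmented online algorithms~\cite{LV18,KPS18} addresses the first difficulty by treating the competitive ratio as a function of the prediction error. The value of this function at zero error is the \emph{consistency} of the algorithm, and its supremum is the \emph{robustness}. Wei and Zhang~\cite{WZ20} asked which guarantees of this kind are the best possible. They found the exact trade-off between consistency and robustness for ski rental and for scheduling two jobs, and they proposed seeking tight bounds for further problems, including generalizations of ski rental.

Caching with costs or sizes is one such generalization. Evicting an expensive page that will not be needed for a long time is a way of buying, while repeatedly evicting cheap pages is a way of renting. Much less is known here than for unweighted caching. With costs alone, the optimal consistency is known, but the best guarantee deteriorates linearly with the error~\cite{BCKPV22}. With sizes, it was not known, to our knowledge, whether even perfect predictions allow a ratio of $o(\log k)$, where $k$ is the cache size. A ratio of $O(\log k)$ is possible with no predictions at all~\cite{ACER12}.

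We settle these questions up to constant factors:
\begin{enumerate}[(i)]
\item For arbitrary costs and sizes, we give a randomized algorithm whose ratio is logarithmic both in the number of page classes and in the prediction error, and is always $O(\log k)$.
\item For weighted caching, the fault model and the bit model, we prove matching lower bounds at every error level.
\item For the fault model, we show that the optimal consistency does not require randomization.
\end{enumerate}
Thus the results describe the whole curve of which consistency and robustness are the two ends. In ski rental, approaching the best consistency makes the robustness unbounded. Here, if one gives up a constant factor, all points of the curve can be optimized at once, by an algorithm that has no parameter expressing trust in the predictor.

\subsection{Our results}

\paragraph{General caching.}
There is a known finite set of pages. Each page has an integer size between $1$ and $k$ and a positive cost. The cache starts empty and holds pages of total size at most $k$. At each time $t=1,\dots,T$, a page is requested and must be placed in the cache. The algorithm pays the cost of every page that it evicts.\footnote{Charging for fetches instead changes the total by at most the cost of the pages left in the cache at the end.} We write $s_t$ and $w_t$ for the size and cost of the page requested at time $t$.

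Let $a_t$ be the next time at which this page is requested, with $a_t=T+1$ if there is none. Together with request $t$, the algorithm receives an integer prediction $h_t$ of $a_t$. As in~\cite{BCKPV22}, the error is
\[
\eta=\sum_t w_t\,|h_t-a_t| .
\]
The pages are partitioned into $\ell$ \emph{classes}, such that within a class the sizes differ by a factor of at most $2$, and so do the costs. Any such partition may be used. If all costs lie in $[1,W]$, there is one with $\ell\le(1+\log k)(1+\log W)$.

Our upper bound holds for an error measure smaller than $\eta$. Requests $i$ and $j$ to pages of the same class form an \emph{inversion} if $a_i<a_j$ and $h_i\ge h_j$. Let $\xi$ be the minimum of $\sum_{i\in Q}w_i$ over all sets $Q$ of requests that contain at least one member of every inversion. The mispredicted requests form such a set, so $\xi\le\eta$.

\begin{theorem}[Upper bound for general caching]\label{thm:upper}
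There is a randomized algorithm for general caching with predictions such that, on every input with $\OPT>0$,
\[
\frac{\E[\ALG]}{\OPT}= O\Bigl(\min\Bigl\{\log(k+1),\ \log(2\ell)+\log\Bigl(1+\frac{\xi}{\OPT}\Bigr)\Bigr\}\Bigr).
\]
The implied constant is absolute. If $\OPT=0$, the algorithm pays nothing.
\end{theorem}

\paragraph{The weighted, fault and bit models.}
General caching has three standard special cases. In \emph{weighted caching}, all sizes are $1$. In the \emph{fault model}, all costs are $1$, so the objective counts misses. In the \emph{bit model}, cost equals size, so the objective measures traffic. In the last two models we may take $\ell\le1+\log k$.

For an algorithm and $\tau\ge0$, let $c(\tau)$ be the infimum of all $c$ such that $\E[\ALG]\le c\cdot\OPT+b$ whenever $\eta\le\tau\cdot\OPT$. The constant $b$ may depend on $k$ and on the set of pages, but not on the requests or predictions. The consistency of the algorithm is $c(0)$.

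\begin{theorem}[Tight bounds at every error level]\label{thm:tight}
Let $k\ge4$ and $\tau\ge0$. The best value of $c(\tau)$ over all randomized algorithms is
\begin{enumerate}[(i)]
\item $\Theta(\min\{\log k,\ \log\ell+\log(1+\tau)\})$ for weighted caching with at most $\ell$ distinct costs, and for general caching with at most $\ell$ classes, for every $\ell\ge2$;
\item $\Theta(\min\{\log k,\ \log\log k+\log(1+\tau)\})$ for the fault model and for the bit model.
\end{enumerate}
The algorithm of Theorem~\ref{thm:upper} attains these bounds for all $\tau$ simultaneously.
\end{theorem}

For weighted caching, Bansal, Coester, Kumar, Purohit and Vee~\cite{BCKPV22} obtained the ratio $O(\min\{\log k,\ \log\ell+\ell\epsilon/\OPT\})$. Here $\epsilon$ is the total cost of the requests that are the first member of some inversion, and $\xi\le\epsilon\le2\eta$. That guarantee gives no benefit from predictions once $\epsilon/\OPT$ reaches $(\log k)/\ell$. By Theorem~\ref{thm:tight}, a ratio of $o(\log k)$ is possible exactly when $\ell$ and $1+\tau$ are both $k^{o(1)}$. Bansal et al.\ also asked for a simpler $O(\log\ell)$-consistent algorithm, and Section~\ref{sec:general} provides one.

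Part (ii) shows that there is no constant-factor analogue of Belady's rule for pages of varying size. No online policy that sees only next request times can beat $\Omega(\log\log k)$. In the fault model, a deterministic policy meets this bound.

\begin{theorem}[Deterministic consistency in the fault model]\label{thm:det}
For $k\ge4$, there is a deterministic algorithm for the fault model that, given perfect predictions, pays at most $O(\log\log k)\cdot\OPT+k+1$.
\end{theorem}

\subsection{Related work}

Predictions of next request times were introduced for unweighted caching by Lykouris and Vassilvitskii~\cite{LV18}. Their guarantees were improved by Rohatgi~\cite{Roh20}, who obtained a logarithmic dependence on the error, and by Wei~\cite{Wei20}. Recent work~\cite{CZTWD26,OCRS27} combines consistency $1$ with nearly optimal or optimal robustness, and~\cite{OCRS27} further improves the error dependence. For unweighted caching the relevant error scale is $\eta/(k\cdot\OPT)$, and we claim no improvement in that case. Theorem~\ref{thm:tight} shows that the extra factor of $k$ is lost as soon as there are two costs.

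For weighted caching, Jiang, Panigrahi and Sun~\cite{JPS20} and Antoniadis et al.~\cite{ACEPS20} proved the lower bound $\Omega(\log\ell)$ for $\ell\le k$ under perfect predictions, and~\cite{BCKPV22} matched it. The case $\tau=0$ of Theorem~\ref{thm:tight} for weighted caching is therefore due to them. Constant consistency is possible with much more detailed predictions~\cite{JPS20} or with stochastic requests~\cite{CC26}.

The fault and bit models are due to Irani~\cite{Ira97}. Her $O(\log k)$-approximation algorithms group pages by size and evict from each group the pages needed furthest in the future. Both models are NP-hard offline~\cite{CWMX12}, and general caching has a $4$-approximation that uses the entire request sequence~\cite{BBFNS01}. Without predictions, the optimal randomized ratio is $\Theta(\log k)$ in all of these models~\cite{FKLMSY91,BBN07,BBN08,ACER12}.

We build on several earlier ideas. Our multiplicative update under knapsack cover constraints is that of Bansal, Buchbinder and Naor~\cite{BBN07,BBN08}. Online rounding for general caching with a constant loss is due to Adamaszek, Czumaj, Englert and R\"acke~\cite{ACER12}; we prove the version that we need. Visiting each class at a rate inversely proportional to its cost also appears in the deterministic algorithm of~\cite{BCKPV22}. Our lower bounds adapt Meyerson's argument for the parking permit problem~\cite{Mey05} and the classical one for paging~\cite{FKLMSY91}. The main new ingredient is the use of predictions to \emph{seed} the multiplicative update, together with its analysis in Lemma~\ref{lem:main}.

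Finally, for the scheduling problem considered in~\cite{WZ20}, the deterministic trade-off has recently been determined by Benomar and Perchet~\cite{BP26}; see also~\cite{LCL26}.

\subsection{Preliminaries and notations}

We write $\ALG$ for the cost of the algorithm and $\OPT$ for the offline optimum. The adversary is oblivious, and $\log$ denotes the logarithm to base $2$.

We identify request $i$ with the \emph{interval} $(i,a_i)$, which has size $s_i$, cost $w_i$, prediction $h_i$ and the class of its page. The interval is \emph{alive} at time $t$ if $i<t<a_i$, and it \emph{ends} at time $a_i$. The set $A_t$ of alive intervals has one member for each previously requested page other than the page requested at time $t$. For a set $F$ of intervals, $s(F)$ and $w(F)$ are its total size and cost. A set $F\subseteq A_t$ is \emph{feasible} at time $t$ if evicting it makes everything else fit, that is, if
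\[
s(A_t\setminus F)+s_t\le k .
\]
Fix an optimal solution, and let $Z$ be the set of intervals during which it evicts the corresponding page. Then $w(Z)\le\OPT$, and $Z\cap A_t$ is feasible at every time $t$.

\section{General Caching}\label{sec:general}

We first give a deterministic fractional algorithm. It keeps a value $x_i\in[0,1]$ for each interval, to be read as the evicted fraction of the page. This value starts at $0$ and never decreases. The interval is \emph{saturated} if $x_i=1$. While serving request $t$, let
\[
U=\{i\in A_t: x_i<1\},\qquad D=s(U)+s_t-k,\qquad b_i=\min\{1,s_i/D\}\quad\text{(when $D>0$)}.
\]
Thus $D$ is the space still needed after all saturated intervals are evicted, and $b_i$ is the share of this space that interval $i$ would supply. These quantities are updated whenever an interval becomes saturated.

The algorithm also keeps a \emph{clock} $\theta$, which starts at $0$ and is never reset. Let $W_C$ be the largest cost in class $C$, and let $R=\lceil\log(k+1)\rceil$.

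\algobox{
\underline{\texttt{Seed-and-Grow}}:

\smallskip
On request $t$, while $D>0$ and $\sum_{i\in U}b_ix_i<8$, increase $\theta$ continuously and do the following.
\begin{description}
\item[Grow.] For every $i\in U$, increase $x_i$ at rate $\dfrac{dx_i}{d\theta}=\dfrac{b_i}{w_i}\Bigl(x_i+\dfrac1k\Bigr)$.
\item[Seed.] For every class $C$ and every $r\in\{1,\dots,R\}$, a \emph{$(C,r)$-tick} occurs whenever $\theta$ reaches a positive multiple of $\ell W_C2^{-r}$. At such a tick, consider the alive intervals of class $C$ with $x_i<4^{-r}$. If there are any, select one with the largest prediction and one with the smallest prediction, and raise their values to $4^{-r}$.
\end{description}
}

The two selected intervals may coincide. Simultaneous ticks are executed one after another, in any order. Let $Y$ be the final value of the clock.

The idea is as follows. A value of $1/k$ needs about $\log k$ doublings to reach $1$, which is the source of the classical ratio. A seed of $4^{-r}$ needs only $2r$ doublings. Seeds are also cheap, so most of them may be wasted. It is enough that a small fraction land on intervals that the optimum evicts, or on adequate substitutes for them. Selecting the largest prediction finds substitutes. Selecting the smallest prediction handles pages that are requested much later than predicted.

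\subsection{Robustness}

\begin{lemma}[Shares]\label{lem:shares}
Whenever $D>0$, we have $\sum_{i\in U}b_i\le k$, and $\sum_{i\in F\cap U}b_i\ge1$ for every feasible set $F$.
\end{lemma}
\begin{proof}
Since $D$ and $s_t$ are positive integers, $\sum_{i\in U}b_i\le s(U)/D=1+(k-s_t)/D\le k$. If $F$ is feasible, then $s(U\setminus F)\le k-s_t$, so $s(F\cap U)\ge D$. Either some member of $F\cap U$ has $b_i=1$, or all of them have $b_i=s_i/D$. In both cases the sum is at least $1$.
\end{proof}

\begin{lemma}[Growth]\label{lem:growth}
Let $F$ be a set of intervals and let $0\le\delta<1$. Over all moments at which $\{i\in F\cap A_t: x_i\ge\delta\}$ is feasible, the clock advances by a total of at most
\[
w(F)\cdot\ln\frac{1+1/k}{\delta+1/k}.
\]
\end{lemma}
\begin{proof}
If the clock is running at such a moment, then Lemma~\ref{lem:shares} and the growth rule give
\[
1\le\sum_{i\in F\cap U:\,x_i\ge\delta}b_i=\sum_{i\in F\cap U:\,x_i\ge\delta}w_i\,\frac{d}{d\theta}\ln\Bigl(x_i+\frac1k\Bigr).
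\]
Integrate over these moments. The value $x_i$ never decreases, and interval $i$ contributes only while $\delta\le x_i<1$. Its contribution is therefore at most $w_i$ times the stated logarithm.
\end{proof}

For $F=Z$ and $\delta=0$, the condition holds at every moment. Hence
\begin{equation}\label{eq:robust}
Y\le\ln(k+1)\cdot\OPT\le R\cdot\OPT .
\end{equation}
In particular, the loop terminates on every request. The clock in turn bounds the fractional cost.

\begin{lemma}[Fractional cost]\label{lem:cost}
The final values satisfy $\sum_iw_ix_i\le11Y$.
\end{lemma}
\begin{proof}
Growth increases $\sum_i w_ix_i$ at rate $\sum_{i\in U}b_ix_i+\frac1k\sum_{i\in U}b_i\le9$. There are at most $2^rY/(\ell W_C)$ ticks of type $(C,r)$, and each adds at most $2W_C4^{-r}$. Summing over the $\ell$ classes and over $r\ge1$, seeding adds at most $2Y$.
\end{proof}

\subsection{A Logarithmic Dependence on the Error}

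We now compare the algorithm with an enlarged version of $Z$. An interval of $Z$ that has not yet been seeded will be represented by two seeded intervals of its class, which we call its proxies. As long as all such intervals are represented, Lemma~\ref{lem:growth} applies. When one of them is not, every tick of its class makes progress that can be charged to the optimum or to the error.

\begin{lemma}[Main bound]\label{lem:main}
For every $r\in\{1,\dots,R\}$,
\[
Y\le 7r\cdot\OPT+2^{1-r}\ell\,(5\,\OPT+\xi).
\]
\end{lemma}
\begin{proof}
Fix a set $Q$ with $w(Q)=\xi$ that contains a member of every inversion. Call an interval \emph{dormant} while $x_i<4^{-r}$. As the execution proceeds, we assign to each $p\in Z$ at most two \emph{proxies} in total. This assignment exists only in the analysis. We say that $p\in Z$ is \emph{exposed} while it is alive and dormant and has fewer than two alive proxies. We write $Z_C$ and $Q_C$ for the members of $Z$ and $Q$ in class $C$.

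\medskip\noindent\emph{Assigning proxies.}
Call a $(C,r)$-tick \emph{critical} if some member of $Z_C$ is exposed just before it. At a critical tick, fix one such member $p$. Since $p$ is alive and dormant, the tick selects dormant intervals $q^+$ and $q^-$ of class $C$ with
\[
h_{q^-}\le h_p\le h_{q^+}.
\]
There are two cases.
\begin{enumerate}[(i)]
\item Suppose that $p$ has so far been assigned fewer than two proxies. If $q^+\notin Z\cup Q$, we make $q^+$ a proxy of $p$.
\item Suppose that $p$ has been assigned two proxies. As $p$ is exposed, one of them, say $q$, has ended, whereas $q^-$ is alive. So $a_q<a_{q^-}$. By the way proxies are chosen, $q\notin Q$ and $h_q\ge h_p\ge h_{q^-}$. Thus $q$ and $q^-$ form an inversion, and it follows that $q^-\in Q$.
\end{enumerate}
An interval stops being dormant when it is selected, so no interval becomes a proxy twice. Let $\Pi$ be the set of all proxies. It is disjoint from $Z$. Each member of $Z$ has at most two proxies, each of at most twice its cost, so $w(\Pi)\le4w(Z)$.

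In both cases, the tick ends the dormancy of a class-$C$ member of $Z\cup\Pi\cup Q$. Hence there are at most $3|Z_C|+|Q_C|$ critical $(C,r)$-ticks.

\medskip\noindent\emph{Moments at which some interval is exposed.}
The moments at which a given $p\in Z$ is alive and dormant form one contiguous stretch of the execution. So do the moments at which it has two alive proxies. Therefore $p$ is exposed during at most two stretches.

The $(C,r)$-ticks cut the execution into periods, and in each period the clock advances by at most $\ell W_C2^{-r}$. Suppose that a member of $Z_C$ is exposed at some moment of a period. Then either the period closes with a critical tick, or one of the at most $2|Z_C|$ stretches of exposure finishes within the period. (The end of the input finishes all stretches.) So there are at most $5|Z_C|+|Q_C|$ such periods. Every interval of class $C$ costs at least $W_C/2$. The total advance of the clock while some interval is exposed is thus at most
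\begin{equation}\label{eq:exposed}
\sum_C \ell W_C2^{-r}\bigl(5|Z_C|+|Q_C|\bigr)\le2^{1-r}\ell\,(5\,\OPT+\xi).
\end{equation}

\medskip\noindent\emph{Moments at which no interval is exposed.}
At such a moment, every alive dormant $p\in Z$ has two alive proxies of its own. They are not dormant, and each has size at least $s_p/2$. The alive non-dormant members of $Z\cup\Pi$ therefore have total size at least $s(Z\cap A_t)$, so they form a feasible set. Apply Lemma~\ref{lem:growth} with $F=Z\cup\Pi$ and $\delta=4^{-r}$. Over these moments, the clock advances by at most
\[
w(Z\cup\Pi)\ln(4^r)\le(5\ln4)\,r\cdot\OPT\le7r\cdot\OPT .
\]
Adding \eqref{eq:exposed} completes the proof.
\end{proof}

\subsection{From Fractional to Randomized}

After each request has been served, the fractional solution satisfies
\begin{equation}\label{eq:cover}
D\le0\qquad\text{or}\qquad\sum_{i\in U}b_ix_i\ge8 .
\end{equation}
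This condition suffices for online rounding in the manner of~\cite{BBN08,ACER12}.

\begin{lemma}[Rounding]\label{lem:round}
Given nondecreasing values $x_i\in[0,1]$ that are computed online and satisfy \eqref{eq:cover} after every request, there is a randomized online caching algorithm with expected cost $O(\sum_iw_ix_i)$.
\end{lemma}

The rounding maintains $k$ deterministic caches and follows one of them, chosen uniformly at the start. The proof is in Appendix~\ref{app:round}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run \texttt{Seed-and-Grow} and round it. By Lemmas~\ref{lem:cost} and~\ref{lem:round}, the expected cost is $O(Y)$. If $\OPT=0$, then $Y=0$ by \eqref{eq:robust}. Otherwise, let
\[
r=\bigl\lceil\log\bigl(2\ell(1+\xi/\OPT)\bigr)\bigr\rceil\ge1 .
\]
If $r\le R$, Lemma~\ref{lem:main} gives $Y\le(7r+5)\OPT$. If $r>R$, we use \eqref{eq:robust}. In both cases $Y\le12\min\{r,R\}\cdot\OPT$.
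\end{proof}

\section{The Weighted, Fault and Bit Models}

We prove one lower bound for each of the two terms in Theorem~\ref{thm:tight}. In each case, the input consists of $K$ independent random phases. We take expectations in the inequality $\E[\ALG]\le c\cdot\OPT+b$ and let $K\to\infty$, so that the constant $b$ plays no role.

\subsection{A Lower Bound for Perfect Predictions}

The parking permit problem~\cite{Mey05} is a version of ski rental in which a permit of type $j$ costs $2^j$ and is valid for the rest of the current time block of height $j$. We embed a hard instance of it in each of the three models. Buying a permit will correspond to an eviction. The predictions reveal when a permit expires, but they do not reveal how often it will be needed before then.

\begin{lemma}[Consistency lower bound]\label{lem:lb1}
Let $n\ge2$. Every randomized algorithm has $c(0)\ge(\log n)/32$ for weighted caching with $n+1$ distinct costs if $k\ge n+1$. The same bound holds in the fault and bit models if $k\ge4^n$.
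\end{lemma}
\begin{proof}
\emph{Pages.} We use \emph{items} $p_0,\dots,p_n$ and $z$. An item is a set of pages, and requesting it means requesting its pages in a fixed order. The item $z$ is a single page with the same size and cost as $p_0$. There are also \emph{ballast} pages, which bring the total size of all pages to $k+\Lambda$.
\begin{center}
\begin{tabular}{llll}
\hline
Model & Item $p_j$ & Ballast & $\Lambda$\\
\hline
weighted & one page of cost $2^j$ & $k-n-1$ pages of cost $2^n$ & $1$\\
bit & one page of size $2^j$ & one page of size $k+1-2^{n+1}\ge2^n$ & $1$\\
fault & $2^j$ pages of size $2^{n-j}$ & $k-(n+1)2^n$ pages of size $1$ & $2^n$\\
\hline
\end{tabular}
\end{center}
In each model, evicting $p_j$ costs $2^j$, and leaving out any one item makes all other pages fit. Give \emph{height} $j$ to the pages of $p_j$, height $0$ to $z$, and height $n$ to the ballast. A page of height $j$, size $s$ and cost $w$ then satisfies
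\begin{equation}\label{eq:height}
w\ge2^j\min\{1,s/\Lambda\}.
\end{equation}

\medskip\noindent\emph{Requests.}
A $0$-block, or \emph{day}, is the sequence $p_0,z,p_0$. To generate a $j$-block for $j\ge1$, draw $G\in\{1,\dots,n\}$ with $\Pr[G\ge g]=2^{1-g}$ for $1\le g\le n$. The block consists of a request to $p_j$, then $G$ independent $(j-1)$-blocks, then as many requests to $z$ as would fill $n-G$ further $(j-1)$-blocks, and finally another request to $p_j$. All $j$-blocks have the same length. A phase requests all ballast pages and then an $n$-block. All predictions are exact. Since $\E[G]=2-2^{1-n}$, the expected number of days in a phase is $2^n(1-2^{-n})^n\ge2^{n-1}$.

\medskip\noindent\emph{The online cost.}
The \emph{noon} of a day is the moment just after its first request has been served. We claim that the predictions issued up to a noon are determined by the requests up to that noon. The next requests to ballast pages are at fixed times, and the request that opens a block determines when the block closes. After a request that closes a $j$-block, the next request to $p_j$ opens another $j$-block, and this happens before the following noon. Finally, $z$ is requested immediately after every noon. This proves the claim.

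Condition on the algorithm's coins and on the requests up to some noon. By the claim, this fixes all of its actions so far. For each $i\ge1$, the current $i$-block has in expectation at most one further sub-block, because $\E[G-g\mid G\ge g]\le1$. Each further sub-block has at most $2^{i-1}$ days in expectation. So the expected number of noons left in the current $j$-block, including the present one, is at most
\begin{equation}\label{eq:left}
1+\sum_{i=1}^j2^{i-1}=2^j .
\end{equation}

When the algorithm evicts a page of height $j$ and size $s$, consider the next noon, if there is one. Give credit $\min\{1,s/\Lambda\}$ to this noon and to every later noon of the same $j$-block. By \eqref{eq:height} and \eqref{eq:left}, the expected total credit is at most $\E[\ALG]$.

Now consider any noon other than the first. Every page of height $j$ has been requested at some time after all noons that precede the current $j$-block. So if the page is missing now, its latest eviction gave credit to the present noon. The missing pages have total size at least $\Lambda$, so this noon receives credit at least $1$. Hence
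\[
\E[\ALG]\ge K2^{n-1}-1 .
\]

\medskip\noindent\emph{The offline cost.}
Choose any family of disjoint blocks that together contain all days. Between the opening and closing requests of a chosen $j$-block with $j\ge1$, leave out $p_j$. At all other times leave out $p_0$, except that $z$ is left out while $p_0$ is requested. This costs at most $2^j+1$ for a chosen $j$-block with $j\ge1$, and at most $4$ for a chosen day.

Price a $j$-block at $2^j$, and let $V_j$ be the least total price of a family that covers the days of a random $j$-block. Then $\E[\OPT]\le4K\,\E[V_n]$. Put $v_j=\E[V_j]/2^j$, so that $v_0=1$. We may either choose a block itself or cover its sub-blocks separately. Conditioning on $G$ and using $\E[G]\le2$, we get
\[
v_j\le\E\min\{1,\,Gv_{j-1}/2\}\le v_{j-1}-\Pr[Gv_{j-1}\ge4].
\]
In particular, the $v_j$ are nonincreasing. If $v_n>4/\log n$, then each of the $n$ steps lowers the value by at least $\Pr[G\ge\log n]\ge1/n$. This gives $v_n\le0$, a contradiction. Therefore $\E[\OPT]\le16K2^n/\log n$, and the lemma follows.
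\end{proof}

\subsection{A Lower Bound for Erroneous Predictions}

Costs and sizes allow the adversary to reduce the effective size of the cache. The classical lower bound for paging can then be realized with an error that does not grow with $k$.

\begin{lemma}[Error lower bound]\label{lem:lb2}
Let $m\ge2$ be an integer with $m^2\le k$ and $m^3\le\tau$. Every randomized algorithm has $c(\tau)\ge\frac12\ln m$ for weighted caching with two distinct costs, for the fault model, and for the bit model.
\end{lemma}
\begin{proof}
We use $m$ \emph{ordinary} pages of equal size and cost. For weighted caching they have cost $1$, and we add $k-m+1$ ballast pages of cost $m$. In the other two models they have size $\lfloor k/m\rfloor+1$, and there is no ballast. In each case the pages do not all fit in the cache. They do fit if one ordinary page is left out, because $m^2\le k$. We measure $\ALG$, $\OPT$ and $\eta$ in units of the cost of an ordinary page.

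A phase first requests the ballast. It then draws a uniformly random ordering $\pi_1,\dots,\pi_m$ of the ordinary pages and runs $m$ rounds, where round $i$ requests $\pi_1,\dots,\pi_i$. In round $m$ of every phase but the last, the predictions point to the start of round $1$ of the next phase. All other predictions are exact. The sequence of predicted values is deterministic, so it carries no information about the orderings.

Each phase has at most $m$ wrong predictions, each off by at most $m^2$. So $\eta\le Km^3$. Each phase requests every page and thus forces an eviction, so $\OPT\ge K$ and $\eta\le\tau\cdot\OPT$. On the other hand, $\OPT\le2K$, since we can leave out $\pi_m$ until the last request of the phase.

At the start of round $i$, some page is missing from the algorithm's cache. If a ballast page is missing, it was evicted in this phase, at a cost that pays one unit for each of the $m$ rounds. Otherwise an ordinary page is missing, and it is requested in this round with conditional probability at least $1/(m-i+1)$. Fetches of ordinary pages outnumber their evictions by at most $m$. Hence $\E[\ALG]\ge K\sum_{i=1}^m1/i-m\ge K\ln m-m$.
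\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The upper bounds follow from Theorem~\ref{thm:upper} and $\xi\le\eta$. For the lower bounds, note that $c(\tau)\ge c(0)\ge1$. Apply Lemma~\ref{lem:lb1} with $n=\min\{\ell,k\}-1$ for weighted caching, and with $n=\lfloor\frac12\log k\rfloor$ for the fault and bit models. Apply Lemma~\ref{lem:lb2} with $m=\lfloor\min\{k^{1/2},\tau^{1/3}\}\rfloor$. If $n<2$ or $m<2$, use $c(\tau)\ge1$ in place of the corresponding lemma. The largest of these bounds is within a constant factor of the stated expression. Weighted caching with at most $\ell$ costs is a special case of general caching with at most $\ell$ classes.
\end{proof}

\subsection{A Deterministic Algorithm for the Fault Model}

Randomness enters our algorithm only through the rounding. When all costs are equal and the predictions are exact, we can instead let the fractional solution decide how many pages of each size to evict, and let Belady's rule decide which ones.

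Say that an interval belongs to \emph{group} $g$ if $2^g\le s_i<2^{g+1}$. When $D>0$, call $i\in U$ \emph{large} if $s_i\ge D$, and \emph{small} otherwise. The algorithm keeps sets $H_0,H_1,\dots$ and $H_*$ of intervals, all initially empty.

\algobox{
\underline{\texttt{Deterministic-Fault}}:

\smallskip
On request $t$, update $x$ by \texttt{Seed-and-Grow}, using the groups as classes. Then:
\begin{enumerate}[(1)]
\item For each group $g$, let $d_{g,t}$ be the sum of $x_i$ over its alive intervals, rounded down. While $H_g$ has fewer than $d_{g,t}$ alive members, add the alive interval of group $g$ outside $H_g$ that ends last.
\item If $D>0$, the values of the large intervals sum to at least $1$, and none of them is in $H_*$, then add to $H_*$ the large interval that ends last.
\item Evict every alive interval that is saturated or lies in one of these sets.
\end{enumerate}
}

In Appendix~\ref{app:det} we show that this algorithm is feasible and pays at most $5\sum_ix_i+\OPT+k+1$, which proves Theorem~\ref{thm:det}. By Lemma~\ref{lem:lb1}, its consistency is optimal up to a constant factor, even among randomized algorithms.

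\section{Conclusion}

We have determined, up to constant factors, how much predictions of next request times are worth for caching with costs and sizes. The variety of the pages and the error of the predictor each contribute only their logarithm to the competitive ratio, and one algorithm is optimal at all error levels.

We have not tried to optimize the constants, and there may be a trade-off among them of the kind found for ski rental in~\cite{WZ20}. The optimal error dependence of deterministic algorithms also remains open. Finally, seeding uses little beyond the fact that pages of one class can stand in for each other, so it may apply to other online covering problems whose resources expire at predicted times.

\appendix

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

\paragraph{Copies and worlds.}
After each request, we represent every $i\in U$ by $n_i=\lfloor kx_i\rfloor\le k-1$ \emph{copies}, each with the size and cost of $i$. From one request to the next, we update the collection by inserting and deleting one copy at a time. The copies of an interval are deleted only when it ends or becomes saturated. So interval $i$ causes at most $2kx_i$ updates, where $x_i$ is its final value.

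The \emph{level} of a copy of $i$ is $\lfloor\log_4w_i\rfloor$, and its \emph{group} is $\lfloor\log s_i\rfloor$. We maintain two separate assignments of the copies to $k$ \emph{worlds} $\omega\in\{0,\dots,k-1\}$. Placing a copy of $i$ in a world, whether on insertion or by a move, costs $w_i$. The first assignment will handle small pages, and the second will handle large ones.

\begin{lemma}[Balanced assignment]\label{lem:balanced}
One can maintain an assignment such that, if a group has $N$ copies, then every world holds copies of at least $\lfloor N/k\rfloor$ distinct intervals of that group. An update at level $u$ costs $O(4^u)$.
\end{lemma}
\begin{proof}
We treat each group separately. Let $N_j$ be the number of its copies of level at least $j$. The \emph{quota} of world $\omega$ at level $j$ is the number of integers in $(N_{j+1},N_j]$ that are congruent to $\omega$ modulo $k$. At any one level, the quotas differ by at most $1$ and sum to the number of copies of that level. The quotas of any one world sum to at least $\lfloor N/k\rfloor$. We maintain that every world holds exactly its quota at every level, and that no world holds two copies of the same interval.

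An inserted copy is first placed in a world that holds no copy of its interval. Such a world exists because $n_i<k$. An update at level $u$ does not affect higher levels. At level $u$, it changes one quota and one world's holding, each by $1$ and in the same direction. At each lower level, it shifts the range $(N_{j+1},N_j]$ by $1$. So at each level $j\le u$, either all quotas are met, or exactly one world is one above its quota and exactly one world is one below.

In the latter case, the first world holds strictly more copies of level $j$ than the second. One of these copies belongs to an interval that has no copy in the second world, and we move it there. The total cost is at most $4^{u+1}+\sum_{j\le u}4^{j+1}=O(4^u)$.
\end{proof}

For the second assignment, order the copies by size, breaking ties by time of insertion.

\begin{lemma}[Spreading the largest copies]\label{lem:spread}
One can maintain an assignment in which the $k$ largest copies (or all copies, if there are fewer) lie in distinct worlds. An update at level $u$ costs $O(4^u)$.
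\end{lemma}
\begin{proof}
Let $P_j$ consist of the $k$ largest copies of level at least $j$, or of all such copies if there are fewer. We maintain that, for every $j$, the members of $P_j$ lie in distinct worlds. Note that a member of $P_j$ of level greater than $j$ also belongs to $P_{j+1}$.

An inserted copy is first placed in an arbitrary world. An update at level $u$ leaves $P_j$ unchanged for $j>u$, and it gives $P_j$ at most one new member for $j\le u$. We repair $P_u,P_{u-1},\dots$ in this order. When repairing $P_j$ we move only copies of level $j$, so earlier repairs are not disturbed.

Suppose that $M$ copies have been moved before we reach $P_j$. Call a member of $P_j$ \emph{suspect} if it is new to $P_j$ or has been moved. There are at most $M+1$ suspects. The other members lie in distinct worlds, by the invariant before the update. The members of level greater than $j$ also lie in distinct worlds, since they belong to $P_{j+1}$.

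Take out the new member if it has level $j$. Also take out every non-suspect member of level $j$ that shares a world with a suspect of higher level. This removes at most one copy per suspect, and the remaining members of $P_j$ lie in distinct worlds. As $|P_j|\le k$, the removed copies can be placed in distinct worlds that contain no other member of $P_j$.

Thus $M+1$ at most doubles at each level, and at most $2^{u-j}$ copies of level $j$ are moved. The total cost is at most $4^{u+1}+\sum_{j\le u}2^{u-j}4^{j+1}=O(4^u)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
At time $t$, world $\omega$ leaves out every alive interval that is saturated or has a copy in $\omega$ under either assignment. It caches all other pages requested so far. The algorithm follows one world, chosen uniformly at the start.

A world evicts a page only when its interval becomes saturated or a copy of it is placed in that world. Saturations cost each world at most $\sum_iw_ix_i$. By Lemmas~\ref{lem:balanced} and~\ref{lem:spread}, placements cost $O(\sum_ikx_iw_i)$ over all $k$ worlds together. So the expected cost is $O(\sum_iw_ix_i)$.

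It remains to check that every world leaves out members of $U$ of total size at least $D$. We may assume that $D>0$. By \eqref{eq:cover} and Lemma~\ref{lem:shares},
\[
\sum_{i\in U}b_in_i\ge k\sum_{i\in U}b_ix_i-\sum_{i\in U}b_i\ge7k .
\]
If at least $k$ copies have size at least $D$, then by Lemma~\ref{lem:spread} every world holds one of them, and we are done. Otherwise,
\[
\sum_{i\in U:\,s_i<D}s_in_i\ge6kD .
\]
Let $N^{(g)}$ be the number of copies in group $g$. All intervals in the last sum lie in groups with $2^g<D$, and the numbers $2^g$ for these groups sum to less than $2D$. By Lemma~\ref{lem:balanced}, every world leaves out members of $U$ of total size at least
\[
\sum_{g:\,2^g<D}2^g\Bigl(\frac{N^{(g)}}{k}-1\Bigr)\ge\frac{6kD}{2k}-2D=D. \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}

\begin{proof}
Let $X=\sum_ix_i$ be the final fractional cost. We have $\xi=0$ and $\ell\le1+\log k$. So Lemma~\ref{lem:cost} and the bound on $Y$ in the proof of Theorem~\ref{thm:upper} give $X=O(\log\log k)\cdot\OPT$.

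\medskip\noindent\emph{Feasibility.}
Suppose that $D>0$. If the values of the large intervals sum to at least $1$, step (2) ensures that one of them is evicted, which suffices. Otherwise, \eqref{eq:cover} gives $\sum s_ix_i\ge7D$, where the sum is over the small intervals. Let $X_g$ be the sum of $x_i$ over the members of $U$ in group $g$. Each alive saturated interval of group $g$ contributes exactly $1$ to $d_{g,t}$, so $H_g$ contains at least $\lfloor X_g\rfloor$ members of $U$. The evicted members of $U$ thus have total size at least
\[
\sum_{g:\,2^g<D}2^g(X_g-1)\ge\tfrac72D-2D\ge D .
\]

\medskip\noindent\emph{The cost of step (1).}
Fix a group $g$. Consider the offline problem of choosing as few intervals of this group as possible so that at least $d_{g,t}$ of them are alive at each time $t$. The final values $x_i\in[0,1]$ are a fractional solution. The constraint matrix has consecutive ones in every column and is therefore totally unimodular. So the optimum is at most the sum of $x_i$ over the group.

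Step (1) attains this optimum. Indeed, suppose that an optimal solution contains all earlier choices of step (1), but not the interval $q$ that is now chosen at time $t$. It must contain some other interval $q'$ that is alive at time $t$ and was not chosen earlier. We may replace $q'$ by $q$, because the earlier choices satisfy all times before $t$, and $q$ ends no earlier than $q'$. By induction, $H_g$ is contained in an optimal solution. Hence $\sum_g|H_g|\le X$.

\medskip\noindent\emph{The cost of step (2).}
Call a time \emph{eventful} if an interval becomes saturated, a saturated interval ends, or a page is requested for the first time. At most $X$ intervals become saturated. At most $\OPT+k$ distinct pages are requested, since the optimum evicts all but at most $k$ of them. So there are at most $2X+\OPT+k$ eventful times. The quantity $D+k$ equals the total size of the pages requested so far, minus the total size of the alive saturated intervals. Thus $D$ changes only at eventful times.

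Consider consecutive additions to $H_*$, at times $t<t'$, and suppose that no time in $(t,t']$ is eventful. If the interval added at time $t$ were alive at time $t'$, it would still be large, and no addition would be made. So it ends in $(t,t']$. By its choice, so do all intervals that were large at time $t$, and their values sum to at least $1$. Every interval ends only once, so there are at most $X$ such pairs $(t,t')$. Each of the other consecutive pairs contains its own eventful time. Therefore
\[
|H_*|\le1+X+(2X+\OPT+k).
\]

Finally, an interval is evicted at most once, and only if it is saturated or lies in one of the sets. The total cost is at most $X+\sum_g|H_g|+|H_*|\le5X+\OPT+k+1$.
\end{proof}

\end{document}
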